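\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\up}[1]{\left\lceil #1\right\rceil_{\mathcal S}}

\begin{document}
\title{Finite-Alphabet Consensus ADMM for Arbitrary Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a network wish to minimize the sum of their private convex functions over digital links. We give a deterministic quantizer for the consensus alternating direction method of multipliers (ADMM) with which each agent broadcasts $8M+6$ bits per iteration, where $M$ is the dimension. The quantizer never overloads, and it needs no global information about the network, the objectives or the rate of convergence. For all proper closed convex objectives that admit a primal-dual solution, the iterates converge to an exact minimizer. In finitely many iterations the agents also agree on a point of a prescribed lattice, with an error arbitrarily close to the best possible worst-case value. On every instance, the number of iterations is controlled by the time that unquantized ADMM needs to halve its error on that instance. With $b\ge8$ bits per coordinate, a linear rate is retained up to a factor $1+2^{8-b}$ and $O(b)$ extra iterations per halving. This gives logarithmic convergence time for the LASSO and for private polyhedral constraints. For smooth strongly convex objectives, it gives square-root dependence on the condition numbers of both the objectives and the network.
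\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworks} of sensors, vehicles and processors often have to make a joint decision without a coordinator. Averaging, regression and many other such tasks take the form
\begin{equation}\label{eq:prob}
\min_{\tilde x\in\mathbb R^M}\ \sum_{i=1}^N f_i(\tilde x),
\end{equation}
where $f_i:\mathbb R^M\to\mathbb R\cup\{\infty\}$ is known only to agent $i$. The consensus ADMM (C-ADMM) \cite{Shi} is attractive for this problem because it converges for every penalty parameter $\rho>0$ and requires neither smoothness nor strong convexity. It assumes, however, that agents exchange real numbers. We ask whether its generality and its speed can be kept when the messages come from a fixed finite alphabet.

Zhu, Hong and Chen \cite{ZHC} proposed the quantized consensus ADMM (QC-ADMM), which rounds each transmitted entry to the lattice $\Lambda=\Delta\mathbb Z$. Their main theorem \cite[Theorem 2]{ZHC} concerns smooth $m_i$-strongly convex objectives on a graph with $E$ edges. It states that a consensus is reached within $\lceil\log_{1+\eta}\Omega\rceil$ iterations, with error at most
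\begin{equation}\label{eq:old}
\Big(\frac12+\frac{2\rho E}{\sum_i m_i}\Big)\sqrt M\Delta .
\end{equation}
Here $\eta$ is the rate bound of \cite{Shi} and $\Omega$ depends polynomially on the data and on $1/\Delta$. Non-smooth terms are treated under a further boundedness hypothesis. Unfortunately, plain rounding does not deliver these conclusions. A revised study of averaging by Zhu and Chen \cite{ZC} already allows for cycles. In Section \ref{sec:ex} we exhibit a cycle reached from the zero initialization, and a convergent run whose error exceeds \eqref{eq:old} by an arbitrary factor. Recent ADMM schemes with a fixed resolution, such as \cite{Han}, guarantee only a neighborhood of the optimum.

Exact convergence can be obtained by refining the quantizer over time. The methods of \cite{Li,Pu,Mag,Mic} shrink it on a geometric schedule chosen from a known contraction factor $\lambda$. The closest of these to our work is that of Michelusi, Scutari and Lee \cite{Mic}, which preserves the order of the rate using $O(M\log(1+\frac1{1-\lambda}))$ bits per agent and iteration. Thus the message length grows as the problem becomes ill-conditioned, and problems without a linear rate are not covered. Locally adapted zooming has been analyzed for averaging \cite{Carli}, with parameters that depend on the network. Globally coordinated zooming \cite{Rikos} assumes smooth strongly convex objectives and a known diameter, and runs a network-wide averaging protocol at every step. Adaptively quantized subgradient methods \cite{Doan} are sublinear, and methods based on compression operators \cite{Kol,Kov} treat certain real scalars as transmitted exactly. For a single worker and known condition number, Lin, Kostina and Hassibi \cite{Lin} showed that a finite bit rate need not slow gradient descent at all.

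Our main contribution is a finite-alphabet quantized consensus ADMM (FQC-ADMM). It keeps the primal and dual updates of the QC-ADMM, replaces the quantizer, and adds a lattice-valued output. Theorem \ref{thm:main} establishes the three kinds of guarantee sought in \cite{ZHC}.
\begin{enumerate}
\item The outputs reach a consensus in finitely many iterations, and the iterates converge to an exact minimizer, whenever the C-ADMM has a fixed point. Smoothness, strong convexity and boundedness are not assumed.
\item The consensus error is at most $(\frac12+\epsilon)\sqrt M\Delta$ for any chosen $\epsilon>0$. This does not involve $\rho$, the graph or the objectives, and the constant $\frac12$ cannot be lowered.
\item Any bound on the time in which the C-ADMM halves its error on the given instance transfers to the FQC-ADMM. The agents do not need to know the bound.
\end{enumerate}
Each agent sends $8M+6$ bits per iteration, whatever the network and the objectives. To our knowledge, no earlier finite-alphabet method converges exactly in this generality, or inherits the rate of each instance without tuning.

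Differential coding and zooming are standard \cite{Li,Carli}. So is error feedback \cite{Seide}, and we borrow its analysis through a corrected iterate from \cite{Stich}. Two ingredients are new. First, the agents exchange their quantizer scales so that an increase in scale travels twice as fast as the data, which rules out overload. Second, we show that the quantized trajectory stays close to an unquantized one for all time, because the errors add up only in squares.

Section \ref{sec:admm} collects the properties of the C-ADMM that we need. Section \ref{sec:fqc} presents the FQC-ADMM and proves the main theorem. Section \ref{sec:ex} contains counterexamples and lower bounds, and Section \ref{sec:con} concludes.

{\it Notations:} $\|\cdot\|_2$ is the Euclidean norm, $\partial f$ is the subdifferential, and $Q$ rounds each entry to a nearest point of $\Lambda$. A variable without an agent index is the stack of the agents' variables. Inequalities between vectors hold entrywise. Constants in $O(\cdot)$ are absolute.

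\section{Distributed Optimization via the ADMM}\label{sec:admm}
\subsection{Problem Setting and Assumptions}
The network is a fixed connected undirected graph with $N\ge2$ agents, $E$ edges and diameter $D$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. As in \cite{ZHC}, the agents are synchronous, compute with real numbers, and receive messages without error. We make one assumption.

\begin{assumption}\label{as}
Each $f_i$ is proper, closed and convex. There exist $\tilde x\in\mathbb R^M$ and $p_i\in\partial f_i(\tilde x)$ with $\sum_ip_i=0$.
\end{assumption}

For convex $f_i$, the second condition holds if \eqref{eq:prob} has a minimizer and the relative interiors of the domains intersect. In particular, it holds in the setting of \cite[Theorem 2]{ZHC}.

Write $f(x)=\sum_if_i(x_i)$. For vectors indexed by the agents, with scalar or vector blocks, define
$$\langle x,x'\rangle=\rho\sum_id_ix_i^\top x_i',\qquad \|x\|^2=\langle x,x\rangle,\qquad (Px)_i=\frac1{d_i}\sum_{j\in\mathcal N_i}x_j .$$
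Jensen's inequality gives $\|Px\|\le\|x\|$.

Replace every edge by two opposite arcs, and let $M_\pm^\top x$ have the block $x_i\pm x_j$ on arc $(i,j)$. Then $L_\pm=\frac12M_\pm M_\pm^\top$ are the signless and signed Laplacians, and $W=\frac12(L_++L_-)$ is the degree matrix. The kernel of $M_-^\top$ consists of the consensus vectors, that is, those with equal blocks. The range of $M_-$ consists of the vectors whose blocks sum to zero.

\subsection{The Consensus ADMM: C-ADMM}
Let $J_i(v)=\argmin_{\tilde x}\{f_i(\tilde x)+\rho d_i\|\tilde x-v\|_2^2\}$. This is a proximal map, hence nonexpansive. Let $q_i^k$ be the value of agent $i$ that its neighbors see. Starting from $q^0=\alpha^0=0$, consider
\begin{equation}\label{eq:upd}
\begin{aligned}
x_i\text{-update:}\quad&x_i^{k+1}=J_i(v_i^k),\qquad v_i^k=\frac{q_i^k+(Pq^k)_i}2-\frac{\alpha_i^k}{2\rho d_i},\\
\alpha_i\text{-update:}\quad&\alpha_i^{k+1}=\alpha_i^k+\rho\sum_{j\in\mathcal N_i}(q_i^{k+1}-q_j^{k+1}).
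\end{aligned}
\end{equation}
The choice $q^{k+1}=x^{k+1}$ is the C-ADMM, and $q^{k+1}=Q(x^{k+1})$ is the QC-ADMM.

Following \cite{Shi}, we use the state $u=[z;\beta]$. It lies in the space $\mathcal U=\operatorname{range}(M_+^\top)\times\operatorname{range}(M_-^\top)$, with norm $\|u\|^2=\rho\|z\|_2^2+\|\beta\|_2^2/\rho$. The two maps
$$H_\pm x=\big[\tfrac12M_+^\top x;\ \pm\tfrac\rho2M_-^\top x\big]$$
are isometries into $\mathcal U$. The adjoint of $H_-$ is $H_-^*u=(2\rho W)^{-1}(\rho M_+z-M_-\beta)$. Define
$$X(u)=J(H_-^*u),\qquad \psi(u)=[0;\beta]+H_+X(u),\qquad \varphi(u)=u-\psi(u),$$
and note that $X$ is nonexpansive.

For any sequence $q^k$ in \eqref{eq:upd}, set $\beta^k=\frac\rho2M_-^\top\sum_{l\le k}q^l$ and $u^k=[\frac12M_+^\top q^k;\beta^k]$. Then $\alpha^k=M_-\beta^k$, $v^k=H_-^*u^k$, $x^{k+1}=X(u^k)$, and
\begin{equation}\label{eq:u}
u^{k+1}=[0;\beta^k]+H_+q^{k+1}=\psi(u^k)+H_+(q^{k+1}-x^{k+1}).
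\end{equation}
Thus $\psi$ is one step of the C-ADMM. The next lemma is a form of the classical firm nonexpansiveness of the ADMM \cite{EB}.

\begin{lemma}\label{lem:fne}
For $u\in\mathcal U$ let $x=X(u)$ and $p=2\rho W(H_-^*u-x)\in\partial f(x)$. Define $x',p'$ from $u'$ in the same way. Then
\begin{equation}\label{eq:fne}
2\langle\psi(u)-\psi(u'),\varphi(u)-\varphi(u')\rangle=(x-x')^\top(p-p')\ge0 .
\end{equation}
Moreover, $[z;\beta]\in\mathcal U$ is a fixed point of $\psi$ if and only if $z=\frac12M_+^\top x$ and $-M_-\beta\in\partial f(x)$ for a consensus vector $x$. In that case $x=X([z;\beta])$, and its common block minimizes \eqref{eq:prob}.
\end{lemma}
\begin{IEEEproof}
The vector $\psi(u)-\varphi(u)=[-z;\beta]+2H_+x$ is $2H_-x-u$ with the sign of its second block reversed. By polarization, twice the left side of \eqref{eq:fne} equals
$$\|u-u'\|^2-\|2H_-(x-x')-(u-u')\|^2=4\langle x-x',H_-^*(u-u')-(x-x')\rangle=2(x-x')^\top(p-p').$$
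This is nonnegative because $\partial f$ is monotone.

Next, $u=\psi(u)$ means that $x=X(u)$ satisfies $z=\frac12M_+^\top x$ and $M_-^\top x=0$. For any $x$ with these two properties, $H_-^*u=x-(2\rho W)^{-1}M_-\beta$. Hence $x=X(u)$ if and only if $-M_-\beta\in\partial f(x)$. The blocks of $M_-\beta$ sum to zero, which gives optimality.
\end{IEEEproof}

For proper closed convex objectives, Assumption \ref{as} therefore says exactly that the set $\mathcal U^*$ of fixed points is nonempty. Write $\dist(u)$ for the distance from $u$ to this closed set. For $u'\in\mathcal U^*$, \eqref{eq:fne} gives
\begin{equation}\label{eq:fejer}
\|\psi(u)-u'\|^2+\|\varphi(u)\|^2+(x-x')^\top(p-p')=\|u-u'\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:dist}
\dist(\psi(u))^2\le\dist(u)^2-\|\varphi(u)\|^2 .
\end{equation}

\subsection{Convergence Speed of the C-ADMM}
Let $u^*$ be a fixed point of least norm. For a radius $R$, specified in \eqref{eq:R} below, let $\mathcal B=\{u\in\mathcal U:\|u-u^*\|\le R\}$. By \eqref{eq:fejer}, $\psi$ maps $\mathcal B$ into itself. The \emph{halving time} of the instance at scale $t>0$ is
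$$T(t)=\min\big\{n\ge0:\ \dist(\psi^n(u))\le t/2\ \text{ for all }u\in\mathcal B\text{ with }\dist(u)\le t\big\}.$$
It is finite by \eqref{eq:dist}, since $\|\varphi\|$ is bounded away from zero on the compact set $\{u\in\mathcal B:\dist(u)\ge t/2\}$. Let $T^*=\sup_tT(t)$. Finiteness of $T^*$ expresses linear convergence of the C-ADMM on $\mathcal B$. We verify it in two cases, which will be used only in Section \ref{sec:cor}.

Let $\lambda_2$ be the smallest nonzero eigenvalue of $L_-$, let $\lambda_+$ be the largest eigenvalue of $L_+$, and let $\chi=\lambda_+/\lambda_2$. Since $L_+$ is the entrywise absolute value of $L_-$, we have $\chi\ge1$.

\begin{lemma}\label{lem:smooth}
If every $f_i$ is $m_g$-strongly convex with an $M_g$-Lipschitz gradient, then
$$T^*\le\lceil12(A_1+A_2)\rceil,\qquad A_1=\frac{M_g}{\rho\lambda_2},\qquad A_2=\frac{\rho\lambda_+}{m_g}.$$
\end{lemma}
\begin{IEEEproof}
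We use the multiplier argument familiar from damped wave equations. By Lemma \ref{lem:fne} the fixed point is unique. For $u\in\mathcal U$ write
$$\psi^k(u)-u^*=\big[\tfrac12M_+^\top a^k;\ \tfrac\rho2M_-^\top c^k\big],$$
where $c^k\in\operatorname{range}(L_-)$, and $a^k=X(\psi^{k-1}(u))-X(u^*)$ for $k\ge1$. Let $\Pi$ be the Euclidean projection onto $\operatorname{range}(L_-)$, and let $p^k=\nabla f(X(u^*)+a^k)-\nabla f(X(u^*))$. The definition of $\psi$ gives, for $k\ge1$,
\begin{equation}\label{eq:wave}
c^k=c^{k-1}+\Pi a^k,\qquad \rho L_-c^k=-p^k-\rho L_+(a^k-a^{k-1}).
\end{equation}
Put $e_k=\|\psi^k(u)-u^*\|^2=\frac\rho2\big((a^k)^\top L_+a^k+(c^k)^\top L_-c^k\big)$. By \eqref{eq:fejer}, $e_k\le e_{k-1}-(a^k)^\top p^k$. Strong convexity and cocoercivity of the gradient then yield
$$\sum_{k\ge1}\|a^k\|_2^2\le e_0/m_g,\qquad\sum_{k\ge1}\|p^k\|_2^2\le M_ge_0 .$$

Let $Y=\rho\sum_{k=1}^n(c^k)^\top L_-c^k$. Multiplying the second equation of \eqref{eq:wave} by $c^k$ and summing by parts,
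$$Y=-\sum_{k=1}^n(p^k)^\top c^k+\rho(c^0)^\top L_+a^0-\rho(c^n)^\top L_+a^n+\rho\sum_{k=1}^n(\Pi a^k)^\top L_+a^{k-1}.$$
By Young's inequality, the first sum contributes at most $Y/2+A_1e_0/2$ and the last at most $(A_2+1)e_0$. Each boundary term is at most $\sqrt\chi\,e_0$, because $c^\top L_+c\le\chi\,c^\top L_-c$ on $\operatorname{range}(L_-)$. Using $1\le\sqrt\chi\le\sqrt{A_1A_2}\le(A_1+A_2)/2$, we obtain
$$ne_n\le\sum_{k=1}^ne_k\le\frac Y2+\frac{A_2}2e_0\le\Big(\frac{A_1}2+\frac{3A_2}2+2\sqrt\chi+1\Big)e_0\le3(A_1+A_2)e_0 .$$
Hence $e_n\le e_0/4$ once $n\ge12(A_1+A_2)$.
\end{IEEEproof}

The second case uses the error bound method of Luo and Tseng \cite{LT}. Results of this type are known for the ADMM \cite{YZZ}, and we include a short proof for our map $\psi$.

\begin{lemma}\label{lem:poly}
Suppose Assumption \ref{as} holds and $f_i(\tilde x)=g_i(C_i\tilde x)+h_i(\tilde x)$. Here $C_i$ is any matrix, $g_i$ is strongly convex with a Lipschitz gradient, and $h_i$ has a polyhedral epigraph. Then $T^*<\infty$.
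\end{lemma}
\begin{IEEEproof}
Let $C=\operatorname{diag}(C_i)$, and let $c_1,\dots,c_4$ denote constants of the instance. By \eqref{eq:fne} and strong convexity, $CX(u')$ takes the same value $t$ at all fixed points $u'$. Taking $u'$ nearest to $u$ in \eqref{eq:fne} also gives
$$\|CX(u)-t\|_2^2\le c_1\dist(u)\|\varphi(u)\|.$$
Define $\hat f_i(\tilde x)=\frac12\|C_i\tilde x-t_i\|_2^2+\nabla g_i(t_i)^\top C_i\tilde x+h_i(\tilde x)$, with associated maps $\hat J,\hat\psi,\hat\varphi$. Then $\partial\hat f(x)=\partial f(x)+\xi(x)$, where $\|\xi(x)\|_2\le c_2\|Cx-t\|_2$. By Lemma \ref{lem:fne}, every fixed point of $\psi$ is fixed by $\hat\psi$. Applying \eqref{eq:fne} to $\hat\psi$ shows that all its fixed points have $Cx=t$. So the two fixed point sets coincide.

The proximal map of a convex piecewise linear-quadratic function is piecewise affine \cite[Proposition 12.30]{RW}, and hence so is $\hat\varphi$. On each of its finitely many closed polyhedral pieces that contains a zero, Hoffman's bound \cite{Hof} controls the distance to the zeros by a multiple of $\|\hat\varphi\|$. On the part of any other piece in $\mathcal B$, $\|\hat\varphi\|$ is bounded away from zero. Thus $\dist(u)\le c_3\|\hat\varphi(u)\|$ on $\mathcal B$.

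Finally, $x=X(u)$ satisfies $x=\hat J(H_-^*u+(2\rho W)^{-1}\xi(x))$, so $\|\hat\varphi(u)-\varphi(u)\|\le\|(2\rho W)^{-1}\xi(x)\|$. It follows that
$$\dist(u)\le c_3\|\varphi(u)\|+c_4\sqrt{\dist(u)\|\varphi(u)\|}\qquad(u\in\mathcal B).$$
Therefore $\dist(u)\le(2c_3+c_4^2)\|\varphi(u)\|$, and \eqref{eq:dist} gives a uniform linear rate.
\end{IEEEproof}

\section{Finite-Alphabet Quantized Consensus ADMM}\label{sec:fqc}
Fix an integer $b\ge8$ and a tolerance $\epsilon\in(0,\frac14]$, and put $\omega=5\cdot2^{-b}<\frac1{50}$. Quantizer scales belong to $\mathcal S=\{2^n\Delta:n\in\mathbb Z\}$. For $t>0$, let $\up t$ be the least element of $\mathcal S$ that is at least $t$, and let $\up0=0$. For $s\in\mathcal S^N$ define $\Theta(s)_i=\up{(Ps)_i/16}$. This map is monotone, and
\begin{equation}\label{eq:Theta}
\Theta(2s)=2\Theta(s),\qquad Ps/16\le\Theta(s)\le Ps/8 .
\end{equation}

In Algorithm \ref{alg}, $r_i$ is the part of the signal that agent $i$ has not yet sent, $s_i$ is its scale, and $\tau_i$ is an intermediate scale. During its first $k_i$ iterations the agent withholds the offset $x_i^1=J_i(0)$ while its scale grows. This removes the need for a prior bound on the data.

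\begin{algorithm}[ht]
\caption{FQC-ADMM for solving \eqref{eq:prob}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Agent $i$ sets $q_i^0=\alpha_i^0=r_i^0=0$ and $s_i^0=\tau_i^0=\Delta$. Let $k_i$ be the least integer $k\ge0$ with $64^k\Delta\ge4\|J_i(0)\|_2$.
\FOR{$k=0,1,\dots$ (iteration $k+1$), every agent $i$}
\STATE Compute $x_i^{k+1}$ by \eqref{eq:upd}. Set $\hat x_i^{k+1}=x_i^{k+1}-x_i^1$ if $k<k_i$, and $\hat x_i^{k+1}=x_i^{k+1}$ otherwise.
\STATE With $\ell=2\omega s_i^k/\sqrt M$, round $(\hat x_i^{k+1}+r_i^k-q_i^k)/\ell$ to a nearest $n_i^k\in\mathbb Z^M$. Set
$$q_i^{k+1}=q_i^k+\ell n_i^k,\qquad r_i^{k+1}=r_i^k+\hat x_i^{k+1}-q_i^{k+1}.$$
\STATE Broadcast $s_i^k/\tau_i^k$, $n_i^k$ and the $M$ flags of the output rule. Reconstruct $s_j^k$ and $q_j^{k+1}$ for $j\in\mathcal N_i$. Compute $\alpha_i^{k+1}$ and $v_i^{k+1}$ by \eqref{eq:upd}.
\STATE Set $\tau_i^{k+1}=\max\{s_i^k,\Theta(s^k)_i\}$ and broadcast $\tau_i^{k+1}/s_i^k$.
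\STATE If $k<k_i$, set $s_i^{k+1}=64\tau_i^{k+1}$. Otherwise set
\begin{equation}\label{eq:scale}
s_i^{k+1}=\max\Big\{\tfrac12\tau_i^{k+1},\ \Theta(\tau^{k+1})_i,\ \up{\|v_i^{k+1}-v_i^k\|_2}\Big\}.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\it Output rule:} Agent $i$ keeps an output $y_i^k\in\Lambda^M$, initially zero. We describe the rule for one coordinate. Let $\gamma_j=\frac12+\frac{\epsilon j}{j+1}$ and $c_i^{-1}=0$. After iteration $2^j$, for $j=0,1,\dots$, the agent forms the candidate
$$c_i^j=\begin{cases}c_i^{j-1},&\text{if }|q_i^{2^j}-c_i^{j-1}|\le\gamma_j\Delta,\\ Q(q_i^{2^j}),&\text{otherwise.}\end{cases}$$
It sets a flag to $1$ if $c_i^j\in2\Lambda$, and to $0$ otherwise. In each of the next $2^j$ iterations it replaces the flag by the maximum of its own and its neighbors' flags. At the end of these iterations it updates its output: to $c_i^j$ if the flag is $0$, and to a point of $2\Lambda$ nearest to $q_i^{2^j}$ if the flag is $1$. The outputs do not feed back into Algorithm \ref{alg}.

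We first show that the messages always fit in a fixed alphabet.

\begin{lemma}\label{lem:bits}
For all $i$ and $k\ge0$ we have $s_i^k\le64^k\Delta$ and
\begin{equation}\label{eq:r}
\|r_i^{k+1}\|_2\le\omega s_i^k,\qquad\|r_i^k\|_2\le2\omega s_i^k,\qquad\|q_i^{k+1}-q_i^k\|_2\le(1+9\omega)s_i^k\le\tfrac65s_i^k .
\end{equation}
The two broadcasts of an iteration can be encoded in $bM+3$ bits and $3$ bits, respectively.
\end{lemma}
\begin{IEEEproof}
We analyze the recursion as if all messages were delivered in full, and then count their possible values. Rounding gives the first bound in \eqref{eq:r}. The scale rule gives $s^{k+1}\ge s^k/2$, and hence the second.

Set $\hat x^0=q^{-1}=r^{-1}=v^{-1}=0$ and $w^k=v^k-v^{k-1}$. From \eqref{eq:upd},
\begin{equation}\label{eq:w}
w^k=Pq^k-\tfrac12(I+P)q^{k-1}.
\end{equation}
We prove the following by induction on $k$:
\begin{enumerate}
\item[(a)] $\Theta(s^k)\le64s^k$;
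\item[(b)] $s_i^k\le64^k\Delta$, with equality if $k\le k_i$;
\item[(c)] $\|w_i^k\|_2\le s_i^k$ and $\|\hat x_i^{k+1}-\hat x_i^k\|_2\le s_i^k$.
\end{enumerate}
These hold for $k=0$, since $\|\hat x_i^1\|_2\le\Delta/4$. Suppose they hold up to $k$. The identity
$$q^{k+1}-q^k=\hat x^{k+1}-\hat x^k-r^{k+1}+2r^k-r^{k-1}$$
gives the third bound in \eqref{eq:r}. The same bound at the previous step gives $\|q_i^k-q_i^{k-1}\|_2\le\frac{12}5s_i^k$. Write $\tau=\tau^{k+1}$, so that $s^k\le\tau$ and $Ps^k\le16\tau$. Taking differences in \eqref{eq:w},
\begin{equation}\label{eq:41}
\|w_i^{k+1}\|_2\le s_i^k+\tfrac65(Ps^k)_i+\tfrac65\big(s_i^k+(Ps^k)_i\big)\le41\tau_i .
\end{equation}

By (a), $\tau\le64s^k$, and so $\Theta(\tau)\le64\Theta(s^k)\le64\tau$. Since $64\tau_i\in\mathcal S$, all three terms in \eqref{eq:scale} are at most $64\tau_i$. In both branches of the scale rule, therefore, $s_i^{k+1}$ lies between the maximum of these terms and $64\tau_i$. Consequently
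$$\Theta(s^{k+1})\le64\Theta(\tau)\le64s^{k+1},$$
which is (a) at $k+1$. By \eqref{eq:Theta} and (b), $\tau_i\le64^k\Delta$, with equality if $k\le k_i$. This gives (b) at $k+1$.

We also have $\|x_i^{k+2}-x_i^{k+1}\|_2\le\|w_i^{k+1}\|_2\le s_i^{k+1}$, because $J_i$ is nonexpansive. This proves (c) unless $k+1=k_i$, when the increment of $\hat x_i$ has the extra term $x_i^1$. In that case \eqref{eq:41} and the choice of $k_i$ bound the increment by $(\frac{41}{64}+\frac14)s_i^{k+1}\le s_i^{k+1}$. The induction is complete.

Both broadcast ratios lie in $\{2^{-1},2^0,\dots,2^6\}$, so each takes three bits. By \eqref{eq:r}, $\|n_i^k\|_2\le(1+9\omega)\sqrt M/(2\omega)$. The unit cubes centered at such integer vectors lie in a ball of radius $(2^b/10+5)\sqrt M$. A ball of radius $t\sqrt M$ in $\mathbb R^M$ has volume at most $(\sqrt{2\pi e}\,t)^M$. For $b\ge8$,
$$\sqrt{2\pi e}\,(2^b/10+5)\le0.414\cdot2^b+20.7\le2^{b-1}.$$
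So $(b-1)M$ bits suffice to index $n_i^k$. The flags take $M$ more.
\end{IEEEproof}

\subsection{Connection with the C-ADMM}
Define
\begin{equation}\label{eq:R}
k_0=\max_ik_i,\qquad R=\|u^*\|+64^{k_0}\Delta\sqrt{\rho E},\qquad\nu=2^{8-b},\qquad\theta=\tfrac12\sqrt{1+\nu}.
\end{equation}
These quantities appear only in the analysis. We have $\|X(0)\|\le\|u^*\|+\|X(u^*)\|\le2\|u^*\|$. Hence $64^{k_0}\Delta\le\max\{\Delta,512\|u^*\|/\sqrt\rho\}$ and $R=O(\sqrt E(\|u^*\|+\sqrt\rho\Delta))$.

Introduce the corrected state and its energy,
$$\bar u^k=u^k+H_+r^k,\qquad\mathcal E_k(u')=\|\bar u^k-u'\|^2+\tfrac15\|s^k\|^2,\qquad V_k^2=\min_{u'\in\mathcal U^*}\mathcal E_k(u').$$
The next lemma shows that the corrected state follows the unquantized trajectory started from it, with an error that does not grow with time.

\begin{lemma}\label{lem:shadow}
Under Assumption \ref{as}, for all $k\ge k_0$, $u'\in\mathcal U^*$ and $n\ge0$, we have $\bar u^k\in\mathcal B$, $V_k\le R$, and
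\begin{align}
\mathcal E_{k+1}(u')&\le\mathcal E_k(u')-\tfrac1{10}\|s^k\|^2,\label{eq:energy}\\
\|\bar u^{k+n}-\psi^n(\bar u^k)\|&\le\tfrac\nu8V_k.\label{eq:shadow}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $k\ge k_0$ we have $q^{k+1}-x^{k+1}=r^k-r^{k+1}$, so \eqref{eq:u} becomes $\bar u^{k+1}=\bar u^k-\varphi(u^k)$. Take any $u\in\mathcal U$ and put $g=\varphi(u^k)-\varphi(u)$. By \eqref{eq:fne}, $\langle g,u^k-u\rangle\ge\|g\|^2$. Therefore
\begin{align}
\|\bar u^{k+1}-\psi(u)\|^2&=\|\bar u^k-u\|^2-2\langle g,u^k-u\rangle-2\langle g,H_+r^k\rangle+\|g\|^2\nonumber\\
&\le\|\bar u^k-u\|^2-\|g+H_+r^k\|^2+\|r^k\|^2.\label{eq:key}
\end{align}
Let $\zeta_k=\|\varphi(u^k)+H_+r^k\|$. For $u=u'\in\mathcal U^*$, \eqref{eq:key} and \eqref{eq:r} give
\begin{equation}\label{eq:key2}
\|\bar u^{k+1}-u'\|^2\le\|\bar u^k-u'\|^2-\zeta_k^2+4\omega^2\|s^k\|^2 .
\end{equation}

Next we bound the scales. We have $u^{k+1}-u^k=-(\varphi(u^k)+H_+r^k)+H_+(2r^k-r^{k+1})$, and so
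$$\|v^{k+1}-v^k\|\le\|u^{k+1}-u^k\|\le\zeta_k+5\omega\|s^k\|\le\zeta_k+\tfrac1{10}\|s^k\|.$$
Bounding the square of a maximum by a sum of squares and using \eqref{eq:Theta}, we get $\|\tau^{k+1}\|^2\le\frac{65}{64}\|s^k\|^2$ and
\begin{align*}
\|s^{k+1}\|^2&\le\tfrac{17}{64}\|\tau^{k+1}\|^2+4\|v^{k+1}-v^k\|^2\\
&\le0.27\|s^k\|^2+4\big(\zeta_k+\tfrac1{10}\|s^k\|\big)^2\le0.47\|s^k\|^2+5\zeta_k^2 .
\end{align*}
The last step uses $4(a+c)^2\le5a^2+20c^2$. Add one fifth of this inequality to \eqref{eq:key2}. The terms in $\zeta_k$ cancel, and $0.53/5-4\omega^2\ge1/10$, which proves \eqref{eq:energy}.

Summing \eqref{eq:energy} gives $\sum_{l\ge k}\|s^l\|^2\le10V_k^2$. Now apply \eqref{eq:key} at each time $l\ge k$ with $u=\psi^{l-k}(\bar u^k)$. This yields
$$\|\bar u^{k+n}-\psi^n(\bar u^k)\|^2\le\sum_{l\ge k}\|r^l\|^2\le40\omega^2V_k^2=1000\cdot4^{-b}V_k^2\le(\nu/8)^2V_k^2,$$
which is \eqref{eq:shadow}.

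It remains to bound the energy at time $k_0$. Put $B=64^{k_0}\Delta\sqrt{2\rho E}$. Lemma \ref{lem:bits} gives $\|s^{k_0}\|\le B$, $\|r^{k_0}\|\le B/25$ and $\|q_i^k\|_2\le64^k\Delta/50$. By \eqref{eq:u}, $\|u^{k_0}\|\le\sum_{k\le k_0}\|q^k\|\le B/49$. Hence
$$\mathcal E_{k_0}(u^*)^{1/2}\le\|u^*\|+B/10+B/\sqrt5\le\|u^*\|+B/\sqrt2=R .$$
By \eqref{eq:energy}, the same bound holds at all later times.
\end{IEEEproof}

\subsection{Convergence Results: General Objective Functions}
We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{as} holds. For any $\rho>0$, $\Delta>0$, $\epsilon\in(0,\frac14]$ and integer $b\ge8$, every agent of the FQC-ADMM broadcasts $bM+6$ bits per iteration, and the following hold.
\begin{enumerate}
\item {\it Convergence:} there is a minimizer $\tilde x^*$ of \eqref{eq:prob} such that, for every $i$, $x_i^k\to\tilde x^*$, $q_i^k\to\tilde x^*$ and $\alpha_i^k\to\alpha_i^*\in-\partial f_i(\tilde x^*)$. After finitely many iterations, all outputs $y_i^k$ equal one point $\tilde x_Q^*\in\Lambda^M$ and never change again.
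\item {\it Consensus error:} $\|\tilde x_Q^*-\tilde x^*\|_\infty\le(\frac12+\epsilon)\Delta$, and hence
$$\|\tilde x_Q^*-\tilde x^*\|_2\le\big(\tfrac12+\epsilon\big)\sqrt M\Delta .$$
\item {\it Number of iterations:} for $0<\delta\le\Delta$, we have $\max_i\|q_i^k-\tilde x^*\|_2\le\delta$ for all $k\ge K(\delta)$, where
$$K(\delta)=1+k_0+\sum_{l=0}^{n_\delta-1}\big(T(\theta^lR)+b-4\big),\qquad n_\delta=\Big\lceil\log_{1/\theta}\frac{3R}{\sqrt\rho\,\delta}\Big\rceil .$$
Let $\delta_j=\epsilon\Delta/(2(j+1)(j+2))$. If $2^j\ge\max\{D,K(\delta_j)\}$, then all outputs equal $\tilde x_Q^*$ from iteration $2^{j+1}$ on. In particular, if $T^*<\infty$, then
\begin{equation}\label{eq:Klin}
K(\delta)\le1+k_0+(T^*+b-4)\Big\lceil(1+2^{8-b})\log_2\frac{3R}{\sqrt\rho\,\delta}\Big\rceil,
\end{equation}
and the outputs are final within
\begin{equation}\label{eq:final}
O\big(D+(T^*+b)\log\Omega\big)\ \text{ iterations},\qquad\Omega=\frac{3R\log_2(T^*+b)}{\sqrt\rho\,\epsilon\Delta}.
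\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The message length is given by Lemma \ref{lem:bits}. Whenever we discuss candidates, flags or outputs, we fix one coordinate.

{\it Convergence:} By \eqref{eq:energy}, $\sum_k\|s^k\|^2<\infty$, so $s^k\to0$ and $r^k\to0$. Summing \eqref{eq:key2} gives $\zeta_k\to0$, and thus $\varphi(u^k)\to0$. The bounded sequence $\bar u^k$ has a cluster point $u^\infty$, which is a fixed point by continuity. The sequence $\mathcal E_k(u^\infty)$ is nonincreasing for $k\ge k_0$ and has a subsequence tending to zero. Hence $u^k\to u^\infty$. It follows that $x^k$ and $q^k$ tend to $X(u^\infty)$ and that $\alpha^k$ tends to $M_-\beta^\infty$. Lemma \ref{lem:fne} identifies these limits.

For all large $j$ we have $|q_i^{2^j}-\tilde x^*|\le\epsilon\Delta/4$ and $\gamma_j\ge(1+\epsilon)/2$. Suppose the candidate of agent $i$ changes at such a $j$. Its new value is then within $(1+\epsilon)\Delta/2$ of every later $q_i^{2^l}$, so it never changes again. Each candidate therefore has a final value $c_i$. The output rule always ensures $|q_i^{2^j}-c_i^j|\le\gamma_j\Delta$. Passing to the limit,
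\begin{equation}\label{eq:cand}
|c_i-\tilde x^*|\le(\tfrac12+\epsilon)\Delta\le\tfrac34\Delta .
\end{equation}

Call $j$ \emph{settled} if $2^j\ge D$ and, for all $i$ and all $l\ge j$, we have $c_i^l=c_i$ and $|q_i^{2^l}-\tilde x^*|\le\Delta/16$. Every large $j$ is settled. Consider the outputs at iteration $2^{j+1}$ for a settled $j$. By \eqref{eq:cand}, the $c_i$ take at most two values, and these are adjacent in $\Lambda$. If none is in $2\Lambda$, they are all equal, all flags remain $0$, and every agent outputs the common value. Otherwise exactly one of the values, say $c$, is in $2\Lambda$, and all flags become $1$ because $2^j\ge D$. Since $|q_i^{2^j}-c|\le\frac{13}{16}\Delta$, the point $c$ is the unique nearest point of $2\Lambda$ for every agent. In both cases the common output does not depend on the settled index $j$.

{\it Consensus error:} The common output is one of the $c_i$, so the bound is \eqref{eq:cand}.

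{\it Number of iterations:} Suppose $k\ge k_0$ and $V_k\le t$. Then $\bar u^k\in\mathcal B$ and $\dist(\bar u^k)\le t$. By the definition of $T$, together with \eqref{eq:dist} and \eqref{eq:shadow},
$$\dist(\bar u^l)\le\big(\tfrac12+\tfrac\nu8\big)t\qquad\text{for all }l\ge k+T(t).$$
Since $V_l^2=\dist(\bar u^l)^2+\frac15\|s^l\|^2$, inequality \eqref{eq:energy} gives
$$V_{l+1}^2\le\tfrac12V_l^2+\tfrac12\dist(\bar u^l)^2 .$$
Apply this $b-4$ times, starting at $l=k+T(t)$. As $2^{4-b}=\nu/16$ and $\nu\le1$,
$$V_{k+T(t)+b-4}^2\le\Big(\frac\nu{16}+\Big(\frac12+\frac\nu8\Big)^2\Big)t^2\le\frac{1+\nu}4t^2=\theta^2t^2 .$$
Starting from $V_{k_0}\le R$ and repeating, we get $V_k\le\sqrt\rho\,\delta/3$ at $k=K(\delta)-1$.

For this $k$, let $u'$ be a fixed point nearest to $\bar u^k$. For $l\ge k$ we have $\mathcal E_l(u')\le V_k^2$, and so
$$\|q^{l+1}-X(u')\|\le\|\bar u^l-u'\|+2\|r^l\|+\|r^{l+1}\|\le(1+5\sqrt5\,\omega)V_k\le\tfrac32V_k .$$
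The limit of $q^l$ obeys the same bound. Since $d_i\ge1$, we conclude that $\|q_i^{l+1}-\tilde x^*\|_2\le3V_k/\sqrt\rho\le\delta$.

If $2^j\ge\max\{D,K(\delta_j)\}$, then for every $l>j$,
$$|q_i^{2^l}-c_i^j|\le\gamma_j\Delta+2\delta_j=\gamma_{j+1}\Delta\le\gamma_l\Delta .$$
So no candidate changes after index $j$. As $\delta_j\le\Delta/16$, this $j$ is settled.

Finally, let $T^*<\infty$. Convexity gives $(1+\nu)\log_2(1+\nu)\le2\nu$ on $[0,1]$. This is equivalent to $\theta^{1+\nu}\le\frac12$ and implies \eqref{eq:Klin}. Put $A=T^*+b$. Since $\Omega\ge36\cdot64^{k_0}$, \eqref{eq:Klin} gives
$$K(\delta_j)\le\mu A\big(\log_2\Omega+\log_2(j+2)\big)$$
for an absolute constant $\mu$. Let $j$ be least with $2^j\ge\mu'A\log_2\Omega$, where $\mu'\ge2$. Because $\Omega\ge12\log_2A$, we have $j+2\le\Omega+\log_2\mu'$. For a large enough absolute constant $\mu'$, the displayed upper bound is thus at most $2^j$. This remains true for larger $j$, since the bound less than doubles when $j$ increases by one. Taking the least such $j$ with $2^j\ge D$ proves \eqref{eq:final}.
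\end{IEEEproof}

\begin{remark}
The halving time guarantees the C-ADMM one binary digit of accuracy every $T^*$ iterations. By \eqref{eq:Klin}, the FQC-ADMM needs at most $2(T^*+4)$ iterations per digit with one byte per coordinate. With two bytes it needs at most $1.004(T^*+12)$. Note that $T^*$ refers to the given objectives, graph and $\rho$, but is a worst case over starting points in $\mathcal B$. We do not compare with a single unquantized run.
\end{remark}

\begin{remark}
The FQC-ADMM uses two broadcasts per iteration, whereas the QC-ADMM uses one. The second has only three bits, and it can be sent during the next $x$-update, which does not depend on it. If a link carries one bit per coordinate per time slot, an iteration with $b=8$ occupies at most $14$ slots.
\end{remark}

\begin{remark}\label{rem:stop}
Finite-time convergence refers to the outputs $y_i^k$. The variables $q_i^k$ and $\alpha_i^k$ keep improving, and the agents do not detect that their outputs are final. Example \ref{ex:stop} shows that, under Assumption \ref{as} alone, communication cannot always stop.
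\end{remark}

\subsection{Convergence Results: Smooth and Polyhedral Objective Functions}\label{sec:cor}
We now take $b=8$ and return to the objectives considered in \cite{ZHC}.

\begin{corollary}\label{cor:smooth}
Let every $f_i$ be $m_g$-strongly convex with an $M_g$-Lipschitz gradient, and let $\kappa=M_g/m_g$. For every $\rho>0$, the outputs reach their final consensus within
$$O\Big(\Big(\frac{M_g}{\rho\lambda_2}+\frac{\rho\lambda_+}{m_g}\Big)\log\Omega\Big)$$
iterations. For $\rho=\sqrt{m_gM_g/(\lambda_2\lambda_+)}$, this is $O(\sqrt{\kappa\chi}\log\Omega)$.
\end{corollary}
\begin{IEEEproof}
Insert Lemma \ref{lem:smooth} into \eqref{eq:final}. The bound of Alon and Milman \cite{AM} states that $D\le2\lceil\sqrt{2d_{\max}/\lambda_2}\log_2N\rceil$, where $d_{\max}=\max_id_i\le\lambda_+$. Since $\Omega\ge\sqrt N$ and $A_1+A_2\ge2\sqrt\chi$, the term $D$ is absorbed.
\end{IEEEproof}

The rate $\eta$ in \cite{ZHC} satisfies $1/\eta\ge\max\{2\chi,\kappa\sqrt\chi\}$ for every $\rho$, so the corollary also improves the order of the iteration count claimed there. With $\gamma=\lambda_2/\lambda_{\max}(L_-)$ we have $\chi\le2/\gamma$. Our bound thus has the order $\sqrt{\kappa/\gamma}\log(1/\Delta)$, which Scaman {\it et al.} \cite{Sca} proved worst-case optimal for black-box methods that exchange real numbers. At this speed, the message length in \cite{Mic} would be $O(M\log(1+\kappa\chi))$, against $8M+6$ here. Square-root dependence on $\kappa$ was shown for an unquantized ADMM in \cite{MO}.

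\begin{corollary}\label{cor:poly}
Under the hypotheses of Lemma \ref{lem:poly}, the iterates $q_i^k$ converge linearly to a minimizer. For a fixed instance and $\Delta\le1$, the outputs are final within a constant multiple of $\log(1/(\epsilon\Delta))$ iterations.
\end{corollary}
\begin{IEEEproof}
The radius $R$ is bounded uniformly over $\Delta\le1$, and $T^*$ is nondecreasing in $R$. Apply Lemma \ref{lem:poly}, \eqref{eq:Klin} and \eqref{eq:final}.
\end{IEEEproof}

This covers both non-smooth examples of \cite{ZHC}, namely weighted $\ell_1$ penalties and box constraints. It also allows rank-deficient data matrices, nonunique minimizers and different polyhedral constraints at different agents. The rate here depends on Hoffman constants, which are rarely available, so a preset schedule for the quantizer would be hard to choose.

\section{Examples}\label{sec:ex}
All examples use two agents joined by one edge, with $\Delta=1$. The first two show why the quantizer of the QC-ADMM has to be changed. Both satisfy the hypotheses of \cite[Theorem 2]{ZHC}, with $\rho=1$ and the zero initialization.

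\begin{example}[The QC-ADMM can cycle]
Let $f_1(\tilde x)=\frac12(\tilde x-2)^2$ and $f_2(\tilde x)=\frac12(\tilde x+1)^2$. The updates are
$$3x_1^{k+1}=2+q_1^k+q_2^k-\alpha_1^k,\qquad3x_2^{k+1}=-1+q_1^k+q_2^k+\alpha_1^k,\qquad\alpha_1^{k+1}=\alpha_1^k+q_1^{k+1}-q_2^{k+1}.$$
For $k=1,2,3,4$, the triple $(q_1^k,q_2^k,\alpha_1^k)$ equals $(1,0,1)$, $(1,0,2)$, $(0,1,1)$, $(1,0,2)$. The agents therefore disagree at every $k\ge1$. In the proof in \cite{ZHC}, the terms of the accumulated error change with $k$. Their absolute summability gives boundedness, but not convergence.
\end{example}

\begin{example}[The bound \eqref{eq:old} can fail]
Let $M=2$ and $t>0$. Set $f_i(\tilde x)=\frac12\|\tilde x\|_2^2+\frac12(a_i^\top\tilde x-t)^2$, with $a_1=(1,4t)$ and $a_2=(1,-4t)$. Then $x_i^1=ta_i/(4+16t^2)$ has entries of magnitude below $\frac14$, so $q^k$ and $\alpha^k$ stay at zero. The minimizer is $(t/2,0)$. The error $t/2$ is unbounded in $t$, whereas \eqref{eq:old} equals $3/\sqrt2$. The FQC-ADMM has error at most $(\frac12+\epsilon)\sqrt2$ for every $t$.
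\end{example}

The remaining examples limit what any deterministic algorithm can achieve.

\begin{example}[Error and message length]
Let $f_1(\tilde x)=\frac12\|\tilde x-2a\|_2^2$ and $f_2(\tilde x)=\frac12\|\tilde x\|_2^2$, whose sum is minimized at $a$. If every entry of $a$ is $\frac12$, each lattice point has error at least $\frac12\sqrt M$. So the constant $\frac12$ in Theorem \ref{thm:main} cannot be lowered.

Now let $a$ range over the unit ball. By a volume count as in \cite{TL}, agent 2 must receive at least $M\log_2(1/\delta)$ bits to locate $a$ within $\delta$. For $\rho=\frac12$, Lemma \ref{lem:smooth} gives $T^*\le24$. Hence a number of bits per iteration proportional to $M$ is necessary to stay within a constant factor of the unquantized speed.
\end{example}

\begin{example}[Communication cannot always stop]\label{ex:stop}
Let $f_1(\tilde x)=a_1\tilde x$ and $f_2(\tilde x)=-a_2\tilde x$ on $[0,4]$, with value $\infty$ elsewhere. Suppose a protocol exchanges finitely many bits for every $(a_1,a_2)$ and reaches a consensus within distance $1$ of a minimizer. We use the standard fooling set argument. There are countably many transcripts, so the inputs $(a,a)$ and $(a',a')$ share one for some $a>a'$. The inputs $(a,a')$ and $(a',a)$ then produce the same transcript. Each has an agent who cannot distinguish it from $(a,a)$, so both lead to the same consensus value. Their unique minimizers are $0$ and $4$, a contradiction.
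\end{example}

\section{Conclusion}\label{sec:con}
With error feedback and an exchange of quantizer scales, the consensus ADMM runs on about one byte per coordinate per iteration. It still converges exactly on every convex instance that has a primal-dual solution, and it inherits the halving time of the unquantized method. Its outputs agree on a lattice point after finitely many iterations, with an essentially optimal error.

Two questions remain open:
\begin{enumerate}
\item Lemma \ref{lem:bits} updates the scales twice per iteration. We do not know whether the same updates and message length can be kept with a single broadcast.
\item Differential coding requires neighbors to hold identical copies of $q_i$ and $s_i$. Extending Theorem \ref{thm:main} to lossy links or changing graphs will require a way to restore these copies.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Shi} W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, ``On the linear convergence of the ADMM in decentralized consensus optimization,'' \emph{IEEE Trans. Signal Process.}, 2014.
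\bibitem{ZHC} S. Zhu, M. Hong, and B. Chen, ``Quantized consensus ADMM for multi-agent distributed optimization,'' arXiv preprint, Oct. 2015.
\bibitem{ZC} S. Zhu and B. Chen, ``Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers,'' arXiv:1502.01053v6, 2016.
\bibitem{Han} B. Han, X. Du, K. H. Johansson, and A. I. Rikos, ``Decentralized linearized consensus ADMM with efficient quantized communication,'' arXiv:2607.19074, 2026.
\bibitem{Li} T. Li, M. Fu, L. Xie, and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, 2011.
\bibitem{Pu} Y. Pu, M. N. Zeilinger, and C. N. Jones, ``Quantization design for distributed optimization,'' \emph{IEEE Trans. Autom. Control}, 2017.
\bibitem{Mag} S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li, ``On maintaining linear convergence of distributed learning and optimization under limited communication,'' \emph{IEEE Trans. Signal Process.}, 2020.
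\bibitem{Mic} N. Michelusi, G. Scutari, and C.-S. Lee, ``Finite-bit quantization for distributed algorithms with linear convergence,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Carli} R. Carli, F. Bullo, and S. Zampieri, ``Quantized average consensus via dynamic coding/decoding schemes,'' \emph{Int. J. Robust Nonlinear Control}, 2010.
\bibitem{Rikos} A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, ``Distributed optimization with finite bit adaptive quantization for efficient communication and precision enhancement,'' arXiv:2409.05418, 2024.
\bibitem{Doan} T. T. Doan, S. T. Maguluri, and J. Romberg, ``Fast convergence rates of distributed subgradient methods with adaptive quantization,'' \emph{IEEE Trans. Autom. Control}, 2021.
\bibitem{Kol} A. Koloskova, S. U. Stich, and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. ICML}, 2019.
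\bibitem{Kov} D. Kovalev, A. Koloskova, M. Jaggi, P. Richt\'arik, and S. U. Stich, ``A linearly convergent algorithm for decentralized optimization: Sending less bits for free!'' in \emph{Proc. AISTATS}, 2021.
\bibitem{Lin} C.-Y. Lin, V. Kostina, and B. Hassibi, ``Differentially quantized gradient methods,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{Seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, ``1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs,'' in \emph{Proc. Interspeech}, 2014.
\bibitem{Stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{EB} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, 1992.
\bibitem{LT} Z.-Q. Luo and P. Tseng, ``Error bounds and convergence analysis of feasible descent methods: A general approach,'' \emph{Ann. Oper. Res.}, 1993.
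\bibitem{YZZ} X. Yuan, S. Zeng, and J. Zhang, ``Discerning the linear convergence of ADMM for structured convex optimization through the lens of variational analysis,'' \emph{J. Mach. Learn. Res.}, 2020.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.
\bibitem{Hof} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{AM} N. Alon and V. D. Milman, ``$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators,'' \emph{J. Combin. Theory Ser. B}, 1985.
\bibitem{Sca} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{MO} A. Makhdoumi and A. Ozdaglar, ``Convergence rate of distributed ADMM over networks,'' \emph{IEEE Trans. Autom. Control}, 2017.
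\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, 1987.
\end{thebibliography}
\end{document}
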